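# The optimal sampling error of parameter choice in distance-regularized domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The balancing principle of Zellinger et al. chooses the regularization parameter of a domain adaptation method without target labels. It competes with the best target error bound along the regularization path, up to a factor and a sampling error. We determine how far this sampling error can be reduced. We consider binary classification, worst-case classes of heads of large VC dimension $d$, at most $2^d$ trained models, $n\ge d$ held-out examples per domain, and constant confidence. For the $\mathcal G\triangle\mathcal G$-divergence bound, the optimal order is $\sqrt{d/n}$ for rules that, like the balancing principle, use only empirical errors and divergences. It is $d\log(en/d)/n$ for rules that may analyze each representation arbitrarily, but separately. Without restrictions it is $d/n$, attained by a new rule that estimates no domain distance. For the disparity discrepancy bound with margin zero, the same rule attains $d\log(en/d)/n$, and no learner can remove the logarithm. The lower bounds need only two models, one of which has zero target error.

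## 1 Introduction

*Unsupervised domain adaptation* asks for an accurate classifier on a target domain when only a source domain is labeled. Many methods learn a representation by adding a multiple of a domain distance to the source error [3, 4]. The multiplier must then be chosen without target labels.

Zellinger et al. [1] approach this choice with the balancing principle from inverse problems. A domain distance plays the role of the known noise level, and the joint error of a representation plays the role of the unknown approximation error. Their guarantee requires no overlap between the domains.

Unlike a noise level, however, a domain distance has to be estimated. The guarantee in [1] therefore contains a sampling error, of order at least $\sqrt{d/n}$ for worst-case VC classes. Part of this cost might be due to the method. Even the dependence on $d$ is not evident, since the models are already trained and only an index remains to be chosen.

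In this work, we separate the cost of the problem from the cost of the method. Choosing between two given models can cost $d/n$, which is the error of learning a head from scratch with $n$ noiseless labels. For the $\mathcal G\triangle\mathcal G$-divergence bound, we attain this order on held-out data by fitting the predictions of one model from the features of another. Some such comparison across representations is necessary: in the worst case, balancing loses at least a logarithm, whichever distance it computes from the features.

## 2 Summary of results

**Notation** Let $p_S,p_T$ be distributions on $\mathcal X$, with labeling functions $l_S,l_T$ into a finite set $\mathcal Y$. We use the 0-1 loss. The cross-error is $\varepsilon_T(f,f'):=p_T(f\ne f')$, the target error is $\varepsilon_T(f):=\varepsilon_T(f,l_T)$, and source quantities are analogous. We observe $n$ labeled source examples and $n$ unlabeled target examples, all independent. Hats denote empirical versions. The letters $c,C$ denote positive absolute constants that may change between lines.

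**Learning setup** Let $\Phi$ be a class of representations $\phi:\mathcal X\to\mathcal R$, and let $\mathcal G$ be a class of *heads* $g:\mathcal R\to\mathcal Y$. We write $g\phi$ for $g\circ\phi$. We assume that the sets $\{(z,y):g(z)\ne y\}$, $g\in\mathcal G$, form a class of VC dimension at most $d$, where $1\le d\le n$. For two labels, this means $\mathrm{VC}(\mathcal G)\le d$.

The *candidates* $f_j=g_j\phi_j$, $j=1,\dots,w$, typically solve

$$\min_{g\in\mathcal G,\ \phi\in\Phi}\ \widehat\varepsilon_S(g\phi)+\alpha_j\,\widehat{\mathrm{dist}}(\phi),\qquad 0=\alpha_1<\dots<\alpha_w. \tag{1}$$

Our upper bounds allow arbitrary candidates that are independent of the samples used for the choice.

**Problem** We consider target error bounds

$$\varepsilon_T(f_j)\le D_j+E_j,\qquad E_j:=\varepsilon_S(f_j)+\inf_{g\in\mathcal G}\big(\varepsilon_S(g\phi_j)+\varepsilon_T(g\phi_j)\big). \tag{2}$$

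Here $D_j$ is the $\mathcal G\triangle\mathcal G$-divergence $D_j^{\rm div}$ or the disparity discrepancy $D_j^{\rm dis}$, see Section 3. Following [1], we pass to the least non-decreasing majorant of $E$. This gives the *benchmark*

$$O:=\min_{k\le w}\Big(D_k+\max_{j\le k}E_j\Big), \tag{3}$$

written $O^{\rm div}$ or $O^{\rm dis}$. A rule has *sampling error* $\eta$ if, on every instance, its output has target error at most $C\cdot O+\eta$ with probability at least $0.9$. We ask for the smallest possible order of $\eta$.

All rules know $\mathcal G$ and the candidates, and may randomize. They differ in their access to the samples.

- A *plug-in rule* selects a candidate from the empirical source errors, the empirical cross-errors, and the numbers $\widehat D_j^{\rm div},\widehat D_j^{\rm dis}$. The algorithm of [1] with either distance is an example, however its thresholds are set.
- A *separate rule* selects a candidate from the following multisets: the labeled source features and the target features under each $\phi_j$, and the prediction vectors $(f_1,\dots,f_w)$ on each sample. It is not told which entries of different multisets belong to the same example. This covers balancing with kernel, moment, Wasserstein, adversarial or localized distances.
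- An *unrestricted rule* sees both samples and may output any classifier.

Table 1: Optimal order of the sampling error for two labels, in the worst case over $\mathcal G$. We assume $2\le w\le 2^d$ and $n\ge d\ge d_0$, where $d_0$ is an absolute constant.

| Rules | Benchmark $O^{\rm div}$ | Benchmark $O^{\rm dis}$ |
|---|:---:|:---:|
| Plug-in | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| Separate | $d\log(en/d)/n$ | $d\log(en/d)/n$ |
| Unrestricted | $d/n$ | $d\log(en/d)/n$ |

**Approach** Suppose that $f_j$ and a later model $f_i$ disagree on the target. We search for a head on $\phi_j$ that imitates $f_j$ on the source and $f_i$ on the target. If one exists, then $\phi_j$ does not align the domains, which counts against $j$. If none exists, then $E_j$ and $\varepsilon_T(f_i)$ cannot both be small. Because of the majorant in Eq. (3), this counts against $i$.

---

**Algorithm 1:** Cross-probing

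**Input:** Candidates $f_j=g_j\phi_j$, $j=1,\dots,w$, and the inputs of both samples.

1. For all $j<i$, compute the residual
$$R_{ij}:=\min_{g\in\mathcal G}\ \widehat\varepsilon_S(g\phi_j,f_j)+\widehat\varepsilon_T(g\phi_j,f_i).$$
2. For all $k$, with empty maxima equal to zero, compute
$$S_k:=\max\Big\{\max_{j<k}R_{kj},\ \max_{i>k}\big(\widehat\varepsilon_T(f_i,f_k)-3R_{ik}\big)\Big\}.$$

**Return:** An index $\hat k$ that minimizes $S_k$.

---

**Properties of Algorithm 1**

- It attains both entries in the last row of Table 1.
- It uses no labels from either domain and has no tuning parameter.
- Its guarantee needs no monotonicity of $D$ and no condition on the parameter grid.

**Related work** The closest work is [1], from which we take the problem and the majorant. The balancing principle goes back to Lepskii [5], and minimizing a score built from pairwise comparisons follows [6]. See [7] for the constants in inverse problems. Importance weighting supports parameter choice [8, 9] and aggregation at rate $1/n$ [10], but assumes a bounded density ratio. Localized discrepancies [11] give sampling terms as small as $d\log(n)/n$ for a fixed hypothesis class. Theorem 2(c) shows that balancing such estimates cannot reach $d/n$.

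Lower bounds for domain adaptation via two-sample problems appear in [12], and lower bounds for model selection with target labels in [13, 14]. We know of no earlier sampling lower bound for Eq. (3). Our constructions draw on the logarithmic cost of $\varepsilon$-nets [15] and on the hardness of estimating learnability under ill-conditioned covariances [16].

Algorithm 1 resembles reverse validation [17] and the check models of [18]. Its analysis uses the insight that joint mistakes of several classifiers admit bounds without logarithms [19, 20, 21]. It also uses the relation between joint mistakes and disagreement known from PAC-Bayesian domain adaptation [22].

## 3 Preliminaries

**Sampling error bounds** We make the usual measurability assumptions. For $\tau\ge1$ put

$$r^{\rm div}:=\frac{d+\tau}{n},\qquad r^{\rm dis}:=\frac{d\log(en/d)+\tau}{n}.$$

Let $\widehat p$ be the empirical measure of $n$ draws from $p$, and write $p(h):=\int h\,dp$. Fix a class $\mathcal A$ of sets of VC dimension at most $d$, a function $u:\mathcal X\to[0,1]$, and $\gamma\in(0,1]$. Each of the following holds with probability at least $1-e^{-\tau}$, simultaneously for all $A\in\mathcal A$:

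$$|\widehat p(A)-p(A)|\le\gamma\,p(A)+Cr^{\rm dis}/\gamma, \tag{4}$$

$$|\widehat p(u\mathbb 1_A)-p(u\mathbb 1_A)|\le\gamma\,p(u^2)+Cr^{\rm div}/\gamma. \tag{5}$$

Eq. (4) is the relative VC inequality [23, Theorem 5.1]. Supplement A derives Eq. (5) from standard results. Taking $u$ to be an indicator shows that, for one fixed set, Eq. (4) holds with $r^{\rm div}$ in place of $r^{\rm dis}$. We call this the *single-set bound*.

**Two target error bounds** The population versions of the two distances used in [1] are

$$D_j^{\rm div}:=2\sup_{g,g'\in\mathcal G}\big|\varepsilon_T(g\phi_j,g'\phi_j)-\varepsilon_S(g\phi_j,g'\phi_j)\big|,$$

$$D_j^{\rm dis}:=\sup_{g\in\mathcal G}\big(\varepsilon_T(g\phi_j,f_j)-\varepsilon_S(g\phi_j,f_j)\big).$$

They come from [2] and [3]. We take the second with margin zero, as in the experiments of [1]. Clearly $0\le D_j^{\rm dis}\le D_j^{\rm div}$, so $O^{\rm dis}\le O^{\rm div}$. Both satisfy Eq. (2), since for every $g$

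$$\varepsilon_T(f_j)\le\varepsilon_T(g\phi_j)+\varepsilon_T(g\phi_j,f_j)\le\varepsilon_T(g\phi_j)+D_j^{\rm dis}+\varepsilon_S(g\phi_j)+\varepsilon_S(f_j).$$

**Balancing principle** Theorem 1 of [1] bounds the error of the chosen model by

$$3q\big(1+B/D(0)\big)D(\alpha^*)+\eta.$$

There, $D(\alpha)$ is an empirical distance plus a uniform deviation $\eta$, $B$ bounds $E$, $q$ bounds the ratios of consecutive distances, and $\alpha^*$ is the balancing value. Whenever $D(\alpha_j)\ge D_j$ for all $j$, its proof shows that the first term is at least $3O$. We work directly with $O$, so we do not need the assumptions that make $\alpha^*$ exist.

## 4 Parameter choice by cross-probing

We first bound the residuals from both sides and then derive the guarantee. All proofs are in the supplementary material.

### 4.1 Bounds on the residual

An accurate model can be imitated from any representation with small learning errors.

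**Lemma 1.** *Fix $j<i$. With probability at least $1-2e^{-\tau}$,*

$$R_{ij}\le\tfrac{21}{20}\big(E_j+\varepsilon_T(f_i)\big)+Cr^{\rm div}.$$

Conversely, a representation that aligns the domains can imitate only models close to its own.

**Lemma 2.** *Fix $j<i$, and let $(D,r)$ be $(D^{\rm div},r^{\rm div})$ or $(D^{\rm dis},r^{\rm dis})$. With probability at least $1-2e^{-\tau}$,*

$$\tfrac{19}{20}\,\varepsilon_T(f_i,f_j)\le2R_{ij}+\tfrac32D_j+Cr.$$

The first case is the main step. The head that attains $R_{ij}$ can overfit by $d\log(en/d)/n$, so its own population error is of no use. We compare $R_{ij}$ instead with the smallest *squared* error of a mixture of heads. This comparison costs no logarithm. Squared errors of mixtures depend only on pairs of heads, which is what $D^{\rm div}$ controls.

### 4.2 Generalization guarantee

**Theorem 1.** *Let the candidates be independent of the samples, and let $\delta\in(0,1)$. For the output of Algorithm 1, each of the following holds with probability at least $1-\delta$:*

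$$\varepsilon_T(f_{\hat k})\le10\,O^{\rm div}+C\,\frac{d+\log(w/\delta)}{n},$$

$$\varepsilon_T(f_{\hat k})\le10\,O^{\rm dis}+C\,\frac{d\log(en/d)+\log(w/\delta)}{n}.$$

The remaining upper bounds in Table 1 follow from standard arguments.

**Proposition 1.** *Under the assumptions of Theorem 1, there are a plug-in rule and a separate rule whose target errors are, each with probability at least $1-\delta$, at most*

$$5\,O^{\rm dis}+C\sqrt{\frac{d+\log(w/\delta)}{n}}\qquad\text{and}\qquad45\,O^{\rm dis}+C\,\frac{d\log(en/d)+\log(w/\delta)}{n},$$

*respectively.*

## 5 Lower bounds

### 5.1 Setup

All constructions have two labels and two fixed candidates, with $\Phi=\{\phi_1,\phi_2\}$. Larger $w$ is obtained by repeating $f_2$. In every instance $l_S=l_T\in\{f_1,f_2\}$ and $D_1\ge D_2=0$. Thus covariate shift holds, one candidate is perfect, and the domain distance is non-increasing.

We say that the candidates are *on the path* if, on the observed samples and with the empirical $\mathcal G\triangle\mathcal G$-divergence as penalty, $f_1$ minimizes Eq. (1) for $\alpha=0$ and $f_2$ minimizes it for every $\alpha>0$.

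### 5.2 Results

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. For $n\ge d\ge d_0$ and each row below, there are a binary class $\mathcal G$ of VC dimension at most $d$ and two candidates such that every rule of the stated kind fails on some instance. On this instance the stated benchmark is zero and, with probability at least $1/8$, the candidates are on the path and the output has at least the stated target error.*

| | Rule | Benchmark | Target error |
|---|---|---|---|
| (a) | unrestricted | $O^{\rm div}=0$ | $c\,d/n$ |
| (b) | unrestricted | $O^{\rm dis}=0$ | $c\,d\log(en/d)/n$ |
| (c) | separate | $O^{\rm div}=0$ | $c\,d\log(en/d)/n$ |
| (d) | plug-in | $O^{\rm div}=0$ | $c\sqrt{d/n}$ |

*In (a), $\mathcal G$ is the class of halfspaces in $\mathbb R^{d-1}$.*

Since the benchmark vanishes, a larger factor in front of it does not help. Together with $O^{\rm dis}\le O^{\rm div}$, Theorems 1 and 2 and Proposition 1 prove all entries of Table 1.

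More source data cannot replace the unlabeled target sample either.

**Proposition 2.** *Let $n\ge d\ge d_0$ and $\kappa>0$. There are a binary class of VC dimension at most $d$, two candidates and a labeled source distribution with the following property. Every unrestricted rule, even one that knows this distribution, has target error at least $c\,d/n$ with probability at least $1/8$ on some instance with $O^{\rm div}\le\kappa$.*

## 6 Conclusion and future work

On held-out data, the sampling error of the balancing principle can be improved quadratically for the divergence bound, and no further. Reaching this limit requires comparing representations on the same examples. The two bounds used in [1] also differ statistically: competing with the sharper one costs a logarithmic factor in the worst case. We leave open whether linear heads incur this logarithm, and what the optimal rates are for positive margins.

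## Broader impact

Our results concern how much validation data label-free parameter choice needs. They are relative to a benchmark that depends on unknown labels, so they do not certify that a selected model is safe to deploy.

## References

[1] W. Zellinger, N. Shepeleva, M.-C. Dinu, H. Eghbal-zadeh, D. H. Nguyen, B. Nessler, S. V. Pereverzyev, B. A. Moser. The balancing principle for parameter choice in distance-regularized domain adaptation. NeurIPS, 2021.

[2] S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.

[3] Y. Zhang, T. Liu, M. Long, M. I. Jordan. Bridging theory and algorithm for domain adaptation. ICML, 2019.

[4] Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.

[5] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[6] A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist., 2011.

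[7] B. Hofmann, C. Hofmann, P. Mathé, R. Plato. Nonlinear Tikhonov regularization in Hilbert scales with oversmoothing penalty: inspecting balancing principles. arXiv:2012.11216.

[8] M. Sugiyama, M. Krauledat, K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. JMLR, 2007.

[9] K. You, X. Wang, M. Long, M. I. Jordan. Towards accurate model selection in deep unsupervised domain adaptation. ICML, 2019.

[10] M.-C. Dinu et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. ICLR, 2023.

[11] Y. Zhang, M. Long, J. Wang, M. I. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242.

[12] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. ALT, 2012.

[13] S. Hanneke, S. Kpotufe, Y. Mahdaviyeh. Limits of model selection under transfer learning. COLT, 2023.

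[14] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

[15] J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. Discrete Comput. Geom., 1992.

[16] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[17] E. Zhong, W. Fan, Q. Yang, O. Verscheure, J. Ren. Cross validation framework to choose amongst models and datasets for transfer learning. ECML PKDD, 2010.

[18] C.-Y. Chuang, A. Torralba, S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. ICML, 2020.

[19] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

[20] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.

[21] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.

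[22] P. Germain, A. Habrard, F. Laviolette, E. Morvant. A new PAC-Bayesian perspective on domain adaptation. ICML, 2016.

[23] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

[24] A. van der Vaart, J. Wellner. Weak Convergence and Empirical Processes. Springer, 1996.

[25] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

# Supplementary material

## A Bounds on the residual

*Derivation of Eq. (5).* Let $Z$ be the supremum over $A$ of the left-hand side. The class $\{u\mathbb 1_A\}$ has envelope $u$. For any probability measure $Q$ with $Q(u^2)>0$, covering this class in $L^2(Q)$ at radius $\theta\|u\|_{L^2(Q)}$ amounts to covering $\mathcal A$ at radius $\theta$ under the probability measure proportional to $u^2dQ$. For $\theta<1$ this takes at most $(C/\theta)^{Cd}$ balls [24, Theorem 2.6.4]. The uniform entropy bound [24, Theorem 2.14.1] gives

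$$\mathbb EZ\le C\sqrt{p(u^2)\,d/n}.$$

All functions take values in $[0,1]$ and have variance at most $p(u^2)$. By Bousquet's inequality [25], with probability at least $1-e^{-\tau}$,

$$Z\le2\,\mathbb EZ+C\sqrt{p(u^2)\,\tau/n}+C\tau/n.$$

The inequality of arithmetic and geometric means gives Eq. (5). $\square$

In the rest of this section and in the next, $\gamma=1/20$.

*Proof of Lemma 1.* Fix a head $g$ that attains the infimum in $E_j$ up to $r^{\rm div}$. By the triangle inequality,

$$\varepsilon_S(g\phi_j,f_j)+\varepsilon_T(g\phi_j,f_i)\le E_j+\varepsilon_T(f_i)+r^{\rm div}.$$

Apply the single-set bound to the two terms on the left. $\square$

*Proof of Lemma 2.* Write $\Delta:=\varepsilon_T(f_i,f_j)$. The classes of sets

$$A_g:=\{g\phi_j\ne f_j\},\qquad B_g:=\{g\phi_j\ne f_i\},\qquad g\in\mathcal G,$$

have VC dimension at most $d$, and $R_{ij}=\min_g\big(\widehat p_S(A_g)+\widehat p_T(B_g)\big)$.

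**Disparity discrepancy.** For every $g$,

$$p_S(A_g)+p_T(B_g)\ge p_T(A_g)+p_T(B_g)-D_j^{\rm dis}\ge\Delta-D_j^{\rm dis}.$$

Eq. (4), applied in both domains, gives $R_{ij}\ge(1-\gamma)(\Delta-D_j^{\rm dis})-Cr^{\rm dis}$. The claim follows because $R_{ij}$ and $D_j^{\rm dis}$ are non-negative.

**Divergence.** In the Hilbert space $L^2(p_S)\oplus L^2(p_T)$, let $\mathcal K$ be the closed convex hull of the vectors $e_g:=(\mathbb 1_{A_g},\mathbb 1_{B_g})$. We first show that

$$\Delta\le2\|v\|^2+\tfrac32D_j^{\rm div}\qquad\text{for all }v\in\mathcal K. \tag{6}$$

By continuity, it suffices to consider $v=(v_S,v_T)=\mathbb E_{g\sim\pi}e_g$ for a finitely supported distribution $\pi$. Let $\pi_y(x)$ be the $\pi$-probability that $g\phi_j(x)=y$. Then $v_S=1-\pi_{f_j}$ and $v_T=1-\pi_{f_i}$. For independent $g,g'\sim\pi$, define

$$\beta(x):=2\Pr\big[g\phi_j(x)\ne f_j(x)\big]-\Pr\big[g\phi_j(x)\ne g'\phi_j(x)\big].$$

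Since $f_j=g_j\phi_j$, both probabilities are averages of disagreements between two heads on $\phi_j$. Hence

$$p_T(\beta)-p_S(\beta)\le\tfrac32D_j^{\rm div}. \tag{7}$$

Pointwise, we have

$$\beta=2(1-\pi_{f_j})-\Big(1-\sum_y\pi_y^2\Big)=(1-\pi_{f_j})^2+\sum_{y\ne f_j}\pi_y^2.$$

Thus $0\le\beta\le2v_S^2$. Where $f_i\ne f_j$ we have $1-\pi_{f_j}\ge\pi_{f_i}$, and so

$$\beta\ge2\pi_{f_i}^2=2(1-v_T)^2\ge1-2v_T^2.$$

Therefore $p_S(\beta)\le2p_S(v_S^2)$ and $p_T(\beta)\ge\Delta-2p_T(v_T^2)$. Together with Eq. (7), this proves Eq. (6).

Now let $u=(u_S,u_T)$ be the element of $\mathcal K$ of minimal norm. It does not depend on the samples, and its components can be taken with values in $[0,1]$. By the projection theorem, $\langle u,e_g\rangle\ge\|u\|^2$ for all $g$. Apply Eq. (5) with weight $u_S$ on the source and weight $u_T$ on the target. With probability at least $1-2e^{-\tau}$, for all $g$,

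$$\begin{aligned}
\widehat p_S(A_g)+\widehat p_T(B_g)&\ge\widehat p_S(u_S\mathbb 1_{A_g})+\widehat p_T(u_T\mathbb 1_{B_g})\\
&\ge\langle u,e_g\rangle-\gamma\|u\|^2-Cr^{\rm div}\\
&\ge(1-\gamma)\|u\|^2-Cr^{\rm div}.
\end{aligned}$$

Minimize over $g$ and use Eq. (6) with $v=u$. $\square$

## B Generalization guarantee for cross-probing

*Proof of Theorem 1.* Put $\tau=\log(3w/\delta)$. Let $(D,O,r)$ refer to either distance, and let $k$ attain the minimum in Eq. (3). With probability at least $1-\delta$, all of the following hold: Lemma 1 for $R_{kj}$ with $j<k$, Lemma 2 for $R_{ik}$ with $i>k$, and the single-set bound for $\{f_i\ne f_k\}$ under $p_T$ with $i\ne k$.

By Eq. (2), $\varepsilon_T(f_k)\le O$. For $j<k$ we also have $E_j\le O$, so $R_{kj}\le2.1\,O+Cr$. For $i>k$,

$$\widehat\varepsilon_T(f_i,f_k)\le\tfrac{21}{19}\big(2R_{ik}+\tfrac32D_k\big)+Cr\le3R_{ik}+2\,O+Cr.$$

Hence $S_{\hat k}\le S_k\le2.1\,O+Cr$.

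If $\hat k=k$, we are done. Otherwise, note that the definition of the scores gives $\widehat\varepsilon_T(f_i,f_j)\le3S_i+S_j$ for all $j<i$. Thus $\widehat\varepsilon_T(f_{\hat k},f_k)\le8.4\,O+Cr$, and

$$\varepsilon_T(f_{\hat k})\le\varepsilon_T(f_k)+\varepsilon_T(f_{\hat k},f_k)\le O+\tfrac{20}{19}\cdot8.4\,O+Cr\le10\,O+Cr.\qquad\square$$

## C Guarantees for restricted rules

*Proof of Proposition 1.* Let $k$ attain $O^{\rm dis}$. Given numbers $b_j\ge0$, select an index $\hat k$ that minimizes

$$S'_i:=\max\Big\{b_i,\ \max_{j<i}\big(\widehat\varepsilon_T(f_i,f_j)-b_j\big)\Big\}.$$

Suppose that $\widehat\varepsilon_T(f_j)\le b_j+\xi$ for all $j\le k$, with $\xi\ge0$. Then $S'_k\le b_k+2\xi$ by the triangle inequality. Since $\widehat\varepsilon_T(f_i,f_j)\le S'_i+S'_j$ for all $i,j$, we obtain

$$\widehat\varepsilon_T(f_{\hat k})\le\widehat\varepsilon_T(f_k)+2S'_k\le3b_k+5\xi. \tag{8}$$

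Put $\tau=\log(3w/\delta)$. We use uniform bounds over $g$ for the $3w$ families $\varepsilon_S(g\phi_j,f_j)$, $\varepsilon_T(g\phi_j,f_j)$ and $\varepsilon_T(g\phi_j)$.

For the plug-in rule, take $b_j=\widehat D_j^{\rm dis}$. We may assume $r^{\rm div}\le1$. By Eq. (5) with $u\equiv1$ and $\gamma=\sqrt{r^{\rm div}}$, all deviations are at most $C\gamma$. Thus $b_k\le D_k^{\rm dis}+C\gamma$, and Eq. (2) allows $\xi=\max_{j\le k}E_j+C\gamma$. Eq. (8) gives the claim.

For the separate rule, take

$$b_j=\max_g\big(\widehat\varepsilon_T(g\phi_j,f_j)-3\,\widehat\varepsilon_S(g\phi_j,f_j)\big)$$

and use Eq. (4) with $\gamma=1/2$. Then $b_k\le\frac32D_k^{\rm dis}+Cr^{\rm dis}$. For every $g$,

$$\widehat\varepsilon_T(f_j)\le\widehat\varepsilon_T(g\phi_j)+b_j+3\,\widehat\varepsilon_S(g\phi_j,f_j),$$

so we may take $\xi=\frac92\max_{j\le k}E_j+Cr^{\rm dis}$. The claim follows from Eq. (8) and $\varepsilon_T(f_{\hat k})\le2\widehat\varepsilon_T(f_{\hat k})+Cr^{\rm dis}$. $\square$

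## D Lower bounds

### D.1 Reduction to testing

Inputs are triples $x=(a,z,b)$ with bits $a,b$, and $b=0$ on the source. For a fixed value $z_0$, put

$$\phi_1(x)=(a,z),\qquad\phi_2(x)=(a\oplus b,z_0).$$

Both candidates use the head that reads the first coordinate. Hence $f_1=a$ and $f_2=a\oplus b$.

*World $j$* is a distribution over instances with $l_S=l_T=f_j$. In both worlds the source label is $a$, and both candidates have zero source error. In world 1 we have $E_1=0$, so $O\le D_1$. In world 2 we have $E_2=0$, and we will always have $D_2=0$, so $O\le E_1$.

Let $V$ denote what the rule observes. Let $x^*$ be a fresh draw from $p_T(\cdot\mid b=1)$.

**Lemma 3.** *Suppose that $p_T(b=1)=\epsilon$ in all instances, and that the laws of $(V,x^*)$ in the two worlds are within total variation distance $1/2$. Then, on some instance, the target error is at least $\epsilon/8$ with probability at least $1/7$. For rules that select a candidate, it suffices that the laws of $V$ are within distance $1/2$.*

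*Proof.* Let $h$ be the output and $Y:=p_T(h\ne l_T\mid b=1)$. Consider the test that declares world $j$ if $h(x^*)=f_j(x^*)$. For a selected candidate, this test does not depend on $x^*$. In each world its error probability is $\mathbb EY$, and the two error probabilities sum to at least $1/2$. So some instance has

$$\tfrac14\le\mathbb EY\le\tfrac18+\tfrac78\Pr[Y\ge\tfrac18].$$

Finally, $\varepsilon_T(h)\ge\epsilon Y$. $\square$

### D.2 Linear heads

*Proof of Theorem 2(a).* Let $m=d-2$, $z\in\mathbb R^m$, $z_0=0$ and $\epsilon=(m-1)/(200n)$. Let $\mathcal G$ consist of the open and closed affine halfspaces of $\mathbb R^{m+1}$.

In both worlds, draw a uniform unit vector $v\in\mathbb R^m$. In each domain, $x=(0,0,0)$ with probability $1-\epsilon$. Otherwise $x$ is *rare*. For a rare point, $a$ is uniform, $b=0$ on the source, $b=1$ on the target, and

$$z=\zeta+\sigma\,b\,(1-2a)\,v,$$

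where $\zeta$ is an independent standard Gaussian vector in $v^\perp$. World 1 has $\sigma=0$. World 2 has a small $\sigma>0$, chosen below.

**Benchmark.** The law of $\phi_2$ is the same in both domains, so $D_2^{\rm div}=0$. In world 1 this also holds for $\phi_1$. In world 2 we have $a+\langle v,z\rangle/\sigma=a\oplus b$, so a halfspace on $\phi_1$ reproduces $f_2$ and $E_1=0$. Thus $O^{\rm div}=0$ in every instance.

**Indistinguishability.** Condition on which sample points are rare and on all bits, including those of $x^*$. These variables have the same law in both worlds. By Markov's inequality, the number $N$ of rare points in the two samples is at most $m-2$ with probability at least $0.99$.

On this event, let $Z$ be the $m\times(N+1)$ matrix of the $z$-coordinates of the rare points and of $x^*$. Its law is invariant under orthogonal maps of $\mathbb R^m$. Therefore its conditional law given $Z^\top Z$ is the same in both worlds. Moreover,

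$$Z^\top Z=W+\sigma^2ss^\top,$$

where $s\in\{-1,0,1\}^{N+1}$ is fixed by the conditioning and $W$ is Wishart with $m-1\ge N+1$ degrees of freedom. The matrix $W$ has a density on the symmetric matrices. Translation is continuous in $L^1$, and there are finitely many pairs $(N,s)$. So for small $\sigma$, all conditional total variation distances are at most $0.4$. The unconditional distance is at most $0.41$, and Lemma 3 applies.

**Path.** If $N\le m-2$, the rare $z$-coordinates are almost surely linearly independent. The distinct sample features under $\phi_1$ are then affinely independent, so every head on $\phi_2$ is reproduced on the samples by a head on $\phi_1$. This gives $\widehat D_2^{\rm div}\le\widehat D_1^{\rm div}$. Both candidates have zero empirical source error, so they are on the path. Finally, $1/7-0.01>1/8$. $\square$

### D.3 Heads that flip a set

In the remaining proofs, $m=\lfloor(d-3)/2\rfloor$, the variable $z$ ranges over a finite set, and $a$ is uniform and independent of $(z,b)$. Let $\mathcal A$ be a class of sets that avoid $z_0$, with $\emptyset\in\mathcal A$ and $\mathrm{VC}(\mathcal A)\le m+1$. Put

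$$\mathcal G:=\big\{(a,z)\mapsto a\oplus\iota\oplus\mathbb 1_A(z)\ :\ A\in\mathcal A,\ \iota\in\{0,1\}\big\}.$$

A set shattered by $\mathcal G$ has distinct $z$-coordinates, and these are shattered by $\mathcal A$ together with its complements. Sauer's lemma gives $\mathrm{VC}(\mathcal G)\le2(m+1)+1\le d$.

On the range of $\phi_2$, two heads either always agree or always disagree. Hence both distances of $\phi_2$ vanish, in population and on every sample. In particular, the candidates are always on the path.

### D.4 The logarithmic factor

For a prime $q$, let $z$ range over $\mathbb F_q^m\cup\{z_0,z_1\}$. Let $\mathcal A$ consist of $\emptyset$ and the sets $H\cup\{z_1\}$, where $H$ is a linear hyperplane. Among any $m+1$ vectors, one lies in the span of the others, and hence in every hyperplane that contains them. Thus $\mathrm{VC}(\mathcal A)\le m+1$.

There are at least $q^{m-1}$ hyperplanes. For uniform $z\in\mathbb F_q^m$, the events $\{z\in H\}$ have probability $1/q$ and are pairwise independent.

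For parts (b) and (c), put $y=n/m\ge2$. By Bertrand's postulate, choose $q$ between $16y/\log y$ and $32y/\log y$. Then

$$\epsilon:=1/q\ge c\,d\log(en/d)/n.$$

We also have $q\ge16\sqrt y$ and $(1-1/q)^{-n}\le e^{2n/q}\le y^{m/8}$. For $m\ge7$, it follows that

$$(n+1)^2(1-1/q)^{-n}\le4m^2y^{2+m/8}\le16^{m-1}y^{(m-1)/2}\le q^{m-1}. \tag{9}$$

In both parts, world 1 is a single instance and world 2 draws $H$ uniformly. Let $L_H$ be the likelihood ratio of the observation given $H$, relative to world 1, and let $\mathbb E_1$ denote expectation in world 1. We will verify

$$\mathbb E_1[L_HL_{H'}]=1\quad(H\ne H'),\qquad\mathbb E_1[L_H^2]\le(n+1)^2(1-1/q)^{-n}. \tag{10}$$

The $\chi^2$-divergence between the worlds is the average of $\mathbb E_1[L_HL_{H'}]-1$ over independent $H,H'$. By Eqs. (9) and (10) it is at most $1$. The total variation distance is then at most $1/2$, and Lemma 3 applies.

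*Proof of Theorem 2(b).* In both worlds, the target has $(z,b)=(z_1,1)$ with probability $1/q$, and $(z,b)=(z_0,0)$ otherwise. The source $z$ is uniform on $\mathbb F_q^m$ in world 1 and uniform on $\mathbb F_q^m\setminus H$ in world 2.

In world 1, every non-empty $A\in\mathcal A$ has mass $1/q$ in both domains, so $D_1^{\rm dis}=0$. In world 2, the head that flips $H\cup\{z_1\}$ reproduces $f_2$ from $\phi_1$, so $E_1=0$. Hence $O^{\rm dis}=0$.

Only the law of the source coordinates $z^{(1)},\dots,z^{(n)}$ differs between the worlds. Thus $L_H$ equals

$$\Lambda_H:=\prod_{l=1}^n\frac{\mathbb 1[z^{(l)}\notin H]}{1-1/q}.$$

Pairwise independence gives $\mathbb E_1[\Lambda_H\Lambda_{H'}]=1$ for $H\ne H'$. Also $\mathbb E_1[\Lambda_H^2]=(1-1/q)^{-n}$. This proves Eq. (10). $\square$

*Proof of Theorem 2(c).* Keep the source distributions from part (b). On the target, let $z$ be uniform on $\mathbb F_q^m$. In world 1, the target bit $b$ is an independent Bernoulli variable with mean $1/q$. In world 2, it is $b=\mathbb 1_H(z)$.

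In world 1, $\phi_1$ has the same law in both domains. In world 2, flipping $H\cup\{z_1\}$ again gives $E_1=0$. Hence $O^{\rm div}=0$.

Reveal the pairs $(a,z)$ of all sample points. Reveal also $N=(N_0,N_1)$, where $N_a$ counts the target points with first bit $a$ and $b=1$. This determines everything that a separate rule observes.

Condition on all first bits, and let $n_a$ be the number of target points with first bit $a$. In world 1, $N$ is independent of all $z$-coordinates and has law

$$\mu:=\mathrm{Bin}(n_0,1/q)\otimes\mathrm{Bin}(n_1,1/q).$$

Let $N^H$ be the corresponding counts of target points with $z\in H$. Then

$$L_H=\Lambda_H\cdot\frac{\mathbb 1[N=N^H]}{\mu(N)},$$

and the two factors are independent in world 1. For $H\ne H'$, the variables $N,N^H,N^{H'}$ are independent with law $\mu$. Therefore

$$\mathbb E_1[L_HL_{H'}]=\sum_\nu\frac{\mu(\nu)^3}{\mu(\nu)^2}=1,\qquad\mathbb E_1[L_H^2]=(1-1/q)^{-n}(n_0+1)(n_1+1).$$

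This proves Eq. (10) for every value of the first bits, whose law is the same in both worlds. $\square$

### D.5 Plug-in rules

*Proof of Theorem 2(d).* Let $z$ range over the disjoint union $U_1\cup U_2\cup\{z_0,z_1\}$, with $|U_1|=|U_2|=m$. Let $\mathcal A$ consist of $\{z_1\}$, all subsets of $U_1$ and all subsets of $U_2$. Then $\mathrm{VC}(\mathcal A)=m$. Put $\theta=\sqrt{m/(320n)}$ and $\epsilon=\theta/4$.

In both domains, each point of $U_1\cup U_2$ has mass $1/(4m)$ and has $b=0$. The target has mass $\epsilon$ with $b=1$, placed at $z_0$ in world 1 and at $z_1$ in world 2. All remaining mass has $(z,b)=(z_0,0)$.

In world 1, $\phi_1$ has the same law in both domains. In world 2, flipping $\{z_1\}$ gives $E_1=0$. Hence $O^{\rm div}=0$.

**Coupling.** Couple the worlds by moving the points with $b=1$ from $z_0$ to $z_1$. This preserves the empirical source errors, the cross-errors and the distances of $\phi_2$. Let $\nu$ be the empirical target law of $z$ minus its empirical source law. Then

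$$\widehat D_1^{\rm dis}=\max_{A\in\mathcal A}|\nu(A)|,\qquad\widehat D_1^{\rm div}=2\max_{A,A'\in\mathcal A}|\nu(A\triangle A')|.$$

Let $\widehat\epsilon$ be the fraction of target points with $b=1$, and put $P_i:=\sum_{z\in U_i}\max\{\nu(z),0\}$. Suppose that $\widehat\epsilon\le\min\{P_1,P_2\}$. In both worlds $0\le\nu(z_1)\le\widehat\epsilon\le P_1$, and for $A\subseteq U_i$,

$$\nu(A)\le\nu(A\cup\{z_1\})\le P_1+P_2.$$

The value $P_1$ is attained by a subset of $U_1$. The value $P_1+P_2$ is attained by the symmetric difference of a subset of $U_1$ and a subset of $U_2$. So both maxima are attained by sets that avoid $z_1$, and the rule observes the same numbers in both worlds.

**Probability of success.** For $z\in U_i$, the variable $X=n\nu(z)$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$. Its variance satisfies $s^2\ge n/(4m)\ge1/2$, and $\mathbb EX^4\le3s^4+s^2\le5s^4$. Hölder's inequality gives

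$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac s{\sqrt5},\qquad\text{so}\qquad\mathbb EP_i=\frac m{2n}\,\mathbb E|X|\ge2\theta.$$

Changing one of the $2n$ sample points changes $P_i$ by at most $1/n$. By the Efron–Stein inequality, $\mathrm{Var}(P_i)\le1/(2n)$. Chebyshev's inequality yields $\Pr[P_i<\theta]\le160/m\le1/8$ for sufficiently large $d_0$. Markov's inequality yields $\Pr[\widehat\epsilon>\theta]\le1/4$. The observations therefore coincide with probability at least $1/2$, and Lemma 3 applies. $\square$

### D.6 Known source distribution

*Proof of Proposition 2.* Use the class of Section D.4 with a large prime $q$, and put $\epsilon=(m-1)/(200n)$. In both domains, $(z,b)=(z_0,0)$ with probability $1-\epsilon$. The remaining source mass is uniform on $\mathbb F_q^m$ in both worlds. The remaining target mass has $b=1$. It is uniform on $\mathbb F_q^m$ in world 1 and uniform on a uniformly random hyperplane $H$ in world 2.

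World 1 has $O^{\rm div}=0$. In world 2, flipping $H\cup\{z_1\}$ gives $O^{\rm div}\le E_1\le\epsilon/q$, which is at most $\kappa$ for large $q$.

With probability at least $0.99$, the target sample and $x^*$ together contain at most $m-1$ vectors of $\mathbb F_q^m$. Condition on their positions. In both worlds, they are linearly independent with probability tending to one as $q\to\infty$. Given independence, they are uniform over all independent tuples, because their law is invariant under $\mathrm{GL}_m(\mathbb F_q)$. For large $q$, the total variation distance is thus at most $1/2$, and Lemma 3 applies. $\square$

## E Discussion of risks and limitations

**Held-out data** The upper bounds require candidates that are independent of the samples used for the choice. This is why the complexity of $\Phi$ does not appear.

**Computation** Algorithm 1 solves $\binom w2$ empirical risk minimization problems over $\mathcal G$. We make no claim about their running time and report no experiments.

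**Scope of optimality** Table 1 concerns the order in $d$ and $n$. We do not claim that the factor 10 or the dependence on $w$ and $\delta$ is optimal. Only Theorem 2(a) is proved for linear heads. In all constructions, $f_1$ is one of several minimizers at $\alpha=0$.
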